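# Structured Estimation with Single-Index Models under Unknown Designs: From the Gaussian Width Rate to Its Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a structured direction in a single-index model (SIM) when both the distribution of the measurements and the conditional distribution of the response are unknown. For standard Gaussian measurements, Chen and Banerjee (2017) obtained an error of order $\omega/\sqrt n$, where $\omega$ is a Gaussian width. We construct an estimator with this rate over a nonparametric class of designs, which contains every isotropic log-concave distribution as well as distributions without a mean. The transfer function need not be monotone, continuous, or correlated with the index. If it has a transition of width $\sigma$, the same estimator achieves $\sqrt{\sigma H/n}+H/n$ with $H\asymp 1+\omega^2+\log(1/\sigma)$, without knowing $\sigma$. Corrupting a fraction $\varepsilon$ of the data adds $O(\varepsilon)$. A lower bound shows that all three terms are needed. The guarantees are statistical, and the estimator is not computationally efficient.

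## 1. Introduction

Linear regression explains a response $y\in\mathbb R$ by one projection of the measurement $x\in\mathbb R^p$, and prescribes how the two are related. The single-index model keeps the projection and leaves the relation free:

$$\mathbb P(y\le q\mid x)=G_q(\langle\theta^*,x\rangle),\qquad q\in\mathbb R. \tag{1}$$

Here $\theta^*$ is a unit vector and the $G_q:\mathbb R\to[0,1]$ are unknown measurable functions. Three examples are useful to keep in mind.

- **One-bit compressed sensing (1-bit CS):** $y$ is the sign of a noisy version of $\langle\theta^*,x\rangle$, possibly flipped at random.
- **Monotone transfer:** $y=\tilde f(\langle\theta^*,x\rangle+\text{noise})$ for an unknown strictly increasing $\tilde f$.
- **Non-monotone transfer:** $y$ is a noisy magnitude of $\langle\theta^*,x\rangle$, or its value modulo a constant.

In high dimensions one assumes that $\theta^*$ lies in a known set $\mathcal K\subseteq\mathbb S^{p-1}$. For $g\sim\mathcal N(0,I)$, put

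$$\omega(\theta)=\mathbb E\sup_{\theta'\in\mathcal K\setminus\{\theta\}}\frac{\langle g,\theta'-\theta\rangle}{\|\theta'-\theta\|},\qquad \omega_*=\omega(\theta^*).$$

For $x\sim\mathcal N(0,I)$, Chen and Banerjee (2017) build a $U$-statistic of order $m$ with mean $\beta\theta^*$, $\beta>0$, and maximize its inner product with $\theta\in\mathcal K$. Their main result (their Theorem 1) is that the maximizer $\tilde\theta$ satisfies

$$\|\tilde\theta-\theta^*\|\le \frac{Cm^{3/2}}{\beta}\cdot\frac{\omega_*+1}{\sqrt n} \tag{2}$$

with probability at least $1-Ce^{-\omega_*^2}$.

This guarantee has three limitations. First, it depends on the design. If $x$ is uniform on a centered cube and $y=\operatorname{sign}(2x_1+x_2)$, then $\mathbb E[yx]$ is proportional to $(11,4,0,\dots,0)$, so the method converges to the wrong direction. Second, it requires $\beta\ne0$, which fails for even transfers. Third, the rate stays at $n^{-1/2}$ however sharply the response reacts to the index.

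Other work addresses these points separately.

*Designs.* Bounds like (2) hold for Gaussian designs (Plan et al., 2017) and elliptical ones (Goldstein et al., 2018). Under other designs, the guarantees for linear and least-squares estimators contain a bias that does not vanish with $n$ (Ai et al., 2014; Goldstein & Wei, 2019; Genzel & Kutyniok, 2018). Yang et al. (2017) remove this bias when the design density is known. Unknown designs have been treated for sparse parameters with smooth transfers (Alquier & Biau, 2013; Radchenko, 2015), and in fixed dimension (Powell et al., 1989; Li & Dong, 2009; Ma & Zhu, 2012).

*Fast rates.* Rates near $1/n$ are known for halfspaces (Massart & Nédélec, 2006; Balcan & Long, 2013; Jacques et al., 2013). The passage from $n^{-1/2}$ to $n^{-1}$ is understood for logistic regression with Gaussian design (Hsu & Mazumdar, 2024). These results use the form of the transfer. For unknown discontinuous transfers and Gaussian design, Abdalla et al. (2026) obtain uniform recovery at rate $n^{-1/2}$ up to logarithms.

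*Corruption.* Das et al. (2026) study adversarial corruption for particular classes of transfers. Diakonikolas et al. (2026) bound classification error under log-concave designs with corrupted labels.

In this paper we remove the three limitations with one estimator. To our knowledge, no earlier result gives even the rate in (2) for a general $\mathcal K$ with an unknown non-elliptical design and an arbitrary transfer.

The estimator accepts a direction if, given the projection on that direction, the response appears independent of other projections. This principle is used by Ma and Zhu (2012). Our statistic is related to the conditional independence tests of Delgado and González Manteiga (2001), Song (2009) and Neykov et al. (2021). We also borrow estimation by tests on nets (Le Cam, 1973; Birgé, 2006), multiscale calibration (Dümbgen & Spokoiny, 2001), and selection of the simplest accepted model (Davies & Kovac, 2001).

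The main new ingredient is Lemma 4. It shows that a wrong direction leaves conditional dependence proportional to its error, inside a short window, however rough the transfer is. A second ingredient is to stratify $\mathcal K$ by Gaussian width, which makes fine nets affordable.

Section 2 presents the estimator, its guarantees and the application to 1-bit CS. Section 3 covers other transfers and designs. Section 4 proves the main theorem, and Section 5 concludes. The remaining proofs are in the appendix. Throughout, $p\ge3$, norms are Euclidean unless marked, and $c,C,C_0,\dots$ are positive absolute constants.

## 2. Estimation for Structured Parameter under Unknown Design

### 2.1. Assumptions and Preliminaries

We start from $n$ i.i.d. pairs following (1). An adversary who has seen them may overwrite up to $\varepsilon n$ of the pairs. Since (1) does not determine the sign of $\theta^*$, we measure error by $d(\theta,\theta^*)=\min_\pm\|\theta\pm\theta^*\|$.

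**Assumption 1 (Design).** *For every orthonormal triple $e_1,e_2,e_3$, the vector $\xi=(\langle e_i,x\rangle)_{i\le3}$ has a density $f$ of bounded variation with $\int(1+\|\xi\|)\,\|\nabla f\|\le L$, where $L\ge1$.*

The gradient is understood as a measure, so $f$ may have jumps.

The response must also react to the index somewhere the design has mass. Call $z^*\in\mathbb R$ **$\tau$-thick** if the following holds for every unit $v\perp\theta^*$: the density of $(\langle\theta^*,x\rangle,\langle v,x\rangle)$ is at least $\tau$ on some disc of radius $2\tau$ whose center has first coordinate $z^*$. Necessarily $\tau<1/2$.

**Assumption 2 (Signal $\gamma>0$ down to scale $\sigma\in[1/n,1]$).** *For every $a\in[\sigma,1]$ there are a $\tau$-thick point $z^*$ and a threshold $q$ such that*

$$\Delta:=\left|\int_{-1}^1G_q(z^*+a\tau\zeta)\,\zeta(1-\zeta^2)^{5/2}\,d\zeta\right|>0\qquad\text{and}\qquad \frac{\Delta^2}{\Omega}\ge\gamma,$$

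*where $\Omega$ is the essential oscillation of $G_q$ on $[z^*-2a\tau,\,z^*+2a\tau]$.*

Note that $\gamma\le\Delta\le\Omega\le1$. With $\sigma=1$, the assumption asks for a single nonzero local contrast. For Gaussian and other isotropic log-concave designs, it then holds whenever $y$ is not independent of $x$ (Section 3.2). In particular it holds whenever (2) applies. Smaller values of $\sigma$ describe sharper transitions.

Upper and lower bounds on the design density cannot replace Assumption 1.

**Claim 1.** *Let $\varepsilon=0$. For every $n$ and every estimator $\hat\theta$, there is a model (1) under which $\mathbb P(d(\hat\theta,\theta^*)\ge1/\sqrt2)\ge1/3$, and in which*

- *$\theta^*$ is one of the first two coordinate vectors;*
- *the design density is between $1/2$ and $3/2$ times the standard Gaussian density;*
- *Assumption 2 holds with $\sigma=1$ and absolute constants $\tau,\gamma$.*

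### 2.2. The Estimator

The inputs are $\mathcal K$, the upper bounds $L$ and $\varepsilon$, and a confidence parameter $t\ge1$. The estimator does not use $\tau$, $\gamma$, $\sigma$ or $\omega_*$.

**Matched pairs.** Given unit vectors $\theta'\ne\pm\theta$, let $v$ be the normalized projection of $\theta'$ on $\theta^\perp$. Set $Z_i=\langle\theta,x_i\rangle$ and $W_i=\langle v,x_i\rangle$. Divide the line into bins $[k/n,(k+1)/n)$, $k\in\mathbb Z$. In each bin that contains at least two of the $Z_i$, match the two smallest indices $i<i'$. For an interval $J$ and real $b,q$, define

$$\hat U(J,b,q)=\frac1n\sum_{\text{matched }(i,i')}\mathbf 1\{Z_i\in J,\ y_i\le q\}\big(\mathbf 1\{W_i\le b\}-\mathbf 1\{W_{i'}\le b\}\big).$$

A *window* is an interval $I=[k2^l/n,(k+2)2^l/n)$ with integers $k$ and $l\ge0$, and length $|I|\le4$. Put

$$\hat D_I(\theta,\theta')=\sup_{J\subseteq I,\,b,\,q}|\hat U(J,b,q)|,\qquad h(I)=2\log(2+|k|)+\log(4/|I|).$$

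**Stratified nets.** Let $\kappa(\theta)=\lceil\omega(\theta)^2\rceil+1$ and $\mathcal K_j=\{\theta\in\mathcal K:\kappa(\theta)\le j\}$ for $j\ge1$. A *level* is a number $\delta\in[\max(\varepsilon,1/n),1]$ with $\log_2(\delta\sqrt n)\in\mathbb Z$. Fix a maximal subset $\mathcal N_{j,\delta}$ of $\mathcal K_j$ whose pairwise distances exceed $\delta$. Let $[\theta]_\delta$ be a fixed nearest point to $\theta$ in $\mathcal N_{\kappa(\theta),\delta}$, so that $\|[\theta]_\delta-\theta\|\le\delta$.

**Acceptance.** A *trial* of $\theta\in\mathcal K$ is a tuple $(\delta,j,\theta',I)$, with $\delta$ a level, $\theta'\in\mathcal N_{j,\delta}\setminus\{\pm[\theta]_\delta\}$ and $I$ a window, such that

$$t+|\log_2(\delta\sqrt n)|+j+2\log\operatorname{rank}(\theta')+h(I)\ \le\ n\delta^2/|I|. \tag{3}$$

Here $\operatorname{rank}(\theta')$ counts the points of $\mathcal N_{j,\delta}$ that are at least as close to $[\theta]_\delta$ as $\theta'$ is. We *accept* $\theta$ if

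$$\hat D_I([\theta]_\delta,\theta')\le C_0L^2\delta\quad\text{in every trial of }\theta. \tag{4}$$

The constant $C_0$ is fixed in Section 4. The estimator $\hat\theta$ is an accepted point with the smallest value of $\kappa(\cdot)$. It is arbitrary if no point is accepted.

### 2.3. Recovery Analysis

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathcal K=-\mathcal K$. With probability at least $1-e^{-t}$, the point $\theta^*$ is accepted and the following holds. For any $(\tau,\gamma,\sigma)$ satisfying Assumption 2 and any $\kappa\ge\kappa(\theta^*)$, put*

$$\eta=c\,\tau^9L^{-6}\gamma,\qquad H=\kappa\log(1/\eta)+\log(1/\sigma)+t.$$

*Then every accepted $\theta$ with $\kappa(\theta)\le\kappa$ satisfies*

$$d(\theta,\theta^*)\le C\left(\frac1\eta\sqrt{\frac{\sigma H}{n}}+\frac{H}{\eta^2n}+\frac\varepsilon\eta\right). \tag{5}$$

*In particular, $\hat\theta$ satisfies (5) with $\kappa=\omega_*^2+2$.*

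**Remark.** When $\sigma=1$, the second term is the square of the first, and it can be dropped because $d\le2$. Hence

$$d(\hat\theta,\theta^*)\le C_{L,\tau}\,\frac1\gamma\left(\frac{(\omega_*+1)\sqrt{\log(2/\gamma)}+\sqrt t}{\sqrt n}+\varepsilon\right).$$

This is the rate in (2), with no extra logarithm of $n$ or $p$. At the other end, $\sigma=1/n$ gives the order $(\omega_*^2+\log n+t)/n+\varepsilon$.

**Remark.** Symmetry of $\mathcal K$ serves only to handle the sign, and it holds for sparse, group-sparse, fused and low-rank parameters. For an arbitrary $\mathcal K$, the proof still shows that $\theta^*$ is accepted, and it gives (5) for those $\theta$ with $\langle\theta,\theta^*\rangle\ge0$.

For some transfers $\eta$ is much smaller than $\beta$. A variant of the estimator is never worse than (2), up to a constant.

**Corollary 1.** *In the setting of Theorem 1, suppose that a bound $\kappa\ge\kappa(\theta^*)$ is given, and let $\tilde\theta$ be any estimator. Among the accepted points with $\kappa(\theta)\le\kappa$, let $\check\theta$ be nearest to $\tilde\theta$, up to an additive $1/n$. With probability at least $1-e^{-t}$, the point $\check\theta$ satisfies both (5) and $\|\check\theta-\theta^*\|\le2\|\tilde\theta-\theta^*\|+1/n$.*

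*Proof.* On the event of Theorem 1, $\theta^*$ is one of the competing points, so $\|\check\theta-\tilde\theta\|\le\|\theta^*-\tilde\theta\|+1/n$. ∎

Taking the Chen–Banerjee estimator as $\tilde\theta$ and $t=\kappa$ recovers (2) in its original setting. This part does not need symmetry of $\mathcal K$.

Each term of (5) is necessary, even when the design and the transfer are known.

**Theorem 2.** *Let $\mathcal K$ be the set of $s$-sparse unit vectors, $2\le s\le p/2$, and put $H_0=s\log(ep/s)$. Let $x\sim\mathcal N(0,I)$ and $y\in\{\pm1\}$, with*

$$\mathbb E[y\mid x]=\tfrac\lambda2\operatorname{clip}(\langle\theta^*,x\rangle/\sigma),\qquad\lambda\in(0,1],\quad \sigma\in[1/n,1],$$

*where $\operatorname{clip}$ is the projection on $[-1,1]$. Assumptions 1 and 2 hold with this $\sigma$, absolute $L$ and $\tau$, and $\gamma=c\lambda$. For every estimator there are $\theta^*\in\mathcal K$ and an adversary such that, with probability at least $1/4$,*

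$$d(\hat\theta,\theta^*)\ge c\min\left\{1,\ \frac1\lambda\sqrt{\frac{\sigma H_0}n}+\frac{H_0}{\lambda^2n}+\frac\varepsilon\lambda\right\}.$$

**Remark.** For this $\mathcal K$ we have $\omega_*^2\le CH_0$. At constant confidence, (5) is therefore minimax optimal up to the factor $\log(2/\gamma)$ and the additive $\log(1/\sigma)$ inside $H$. The latter is absorbed by $H_0$ when $n\le p$.

### 2.4. Application to 1-bit CS

**Corollary 2.** *Let $x$ have an unknown isotropic log-concave distribution, and let $\mathcal K=-\mathcal K$. Let $y=\operatorname{sign}(\langle\theta^*,x\rangle+\sigma_0N)$, flipped independently with probability $(1-\lambda)/2$. Assume that $0\le\sigma_0\le c$, and that $N$ is independent of $x$ with $\mathbb P(|N|\le1)\ge1/2$. With probability at least $1-e^{-t}$,*

$$d(\hat\theta,\theta^*)\le C\left(\frac1\lambda\sqrt{\frac{\sigma_0H}n}+\frac H{\lambda^2n}+\frac\varepsilon\lambda\right),\qquad H=(\omega_*^2+1)\log\frac2\lambda+\log\min\Big\{n,\frac1{\sigma_0}\Big\}+t.$$

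*Proof.* By Proposition 1 below, $L$ is absolute and $0$ is $\tau$-thick for an absolute $\tau$. With $z^*=q=0$ we have $\Omega\le\lambda$ and

$$\Delta=\frac\lambda7\,\mathbb E\big(1-(\sigma_0N/(a\tau))^2\big)_+^{7/2}.$$

Thus $\Delta\ge c\lambda$ whenever $a\tau\ge2\sigma_0$. Apply Theorem 1 with $\gamma=c\lambda$ and $\sigma=\max(2\sigma_0/\tau,1/n)$. ∎

For Gaussian $N$ and large $\sigma_0$, one has $\Delta\asymp\Omega\asymp\lambda/\sigma_0$ at $a=1$. In that case $\gamma$ has the same order as the constant $\beta$ in (2).

## 3. General Transfers and Designs

### 3.1. Monotone and Discontinuous Transfers

Suppose $y=\tilde f(\langle\theta^*,x\rangle+\sigma_0N)$ with $\tilde f$ strictly increasing. The threshold $q=\tilde f(0)$ gives the same contrast as above, so Corollary 2 holds with $\lambda=1$. We do not claim optimality for this submodel.

Fast rates do not require monotonicity. Suppose the one-sided limits of some $G_q$ differ by $\lambda$ at a thick point $z^*$. Decrease $\tau$ until $G_q$ is within $\lambda/4$ of the respective limit on each side of $z^*$, up to distance $2\tau$. Then $\Delta\ge\lambda/14$ and $\Omega\le3\lambda/2$ for all $a\le1$, so Theorem 1 applies with $\sigma=1/n$. One jump at an unknown location thus gives the rate $(\omega_*^2+\log n)/n$, whatever the transfer does elsewhere.

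### 3.2. Beyond Gaussian Measurement

Write $Z^*=\langle\theta^*,x\rangle$. In the next statement, $u$ ranges over unit vectors and $B\ge1$.

**Proposition 1.**

1. *If $x$ is isotropic and log-concave, Assumption 1 holds with $L=C$, and $0$ is $c$-thick. Any $z^*$ at which both tails of $Z^*$ have probability at least $\varrho$ is $c\varrho^2$-thick.*
2. *Suppose $x$ has a weakly differentiable density with score $S$, with $\mathbb E\langle u,x\rangle^2\le B^2$ and $\mathbb E\langle u,S\rangle^4\le B^4$. Then Assumption 1 holds with $L=5B^2$. If the density of $Z^*$ is at least $\mu\in(0,1]$ on a nondegenerate interval, all points of that interval are $c\mu^2B^{-3}$-thick.*
3. *Suppose $x=x_0+g$, where $\mathbb E|\langle u,x_0\rangle|\le B$ and $g$ is an independent standard Gaussian or standard multivariate Cauchy vector. Then Assumption 1 holds with $L=CB$. All points of $[-R,R]$ are $\tau$-thick for some $\tau>0$ depending only on $B$ and $R$.*

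The fourth-moment condition on the score is of the kind used by Yang et al. (2017), but here the score is unknown.

Next we measure the dependence between response and index by

$$\rho=\sup_{z,q}\big|\mathbb P(Z^*\le z,\,y\le q)-\mathbb P(Z^*\le z)\,\mathbb P(y\le q)\big|.$$

Under (1), $\rho=0$ only if $y$ is independent of $x$.

**Proposition 2.** *Let Assumption 1 hold and $\rho>0$. Let $A$ be a compact interval of $\tau$-thick points with $\mathbb P(Z^*\notin A)\le\rho/8$, where $\tau\le\rho/(16L)$. Then Assumption 2 holds with $\sigma=1$ and $\gamma=c(\rho\tau/|A|)^2$.*

**Corollary 3.** *For every isotropic log-concave design, every $\mathcal K=-\mathcal K$ and every model (1) with $\rho>0$, with probability at least $1-e^{-t}$,*

$$d(\hat\theta,\theta^*)\le C\rho^{-26}\left(\frac{\omega_*+\sqrt t}{\sqrt n}+\varepsilon\right).$$

*Proof.* Let $A$ join the $\rho/16$ and $1-\rho/16$ quantiles of $Z^*$. Chebyshev's inequality gives $|A|\le8/\sqrt\rho$. The two propositions allow $\tau=c\rho^2$ and $\gamma=c\rho^7$, so $\eta=c\rho^{25}$. ∎

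We have not optimized the exponent of $\rho$.

## 4. Lemmas and Proof of Theorem 1

The first lemma shows that each stratum behaves like a set of dimension $O(j)$.

**Lemma 1 (Entropy of a stratum).** *Any ball of radius $R$ contains at most $\exp(Cj\log(2+R/\delta))$ points of $\mathcal N_{j,\delta}$.*

*Proof.* For $\theta\in\mathcal K_j$, the set $\mathcal K_j\cap B(\theta,r)$ has Gaussian width at most $r(\omega(\theta)+1)\le r\sqrt{2j}$. By Sudakov's inequality, it is covered by $e^{Cj}$ balls of radius $r/2$ centered in $\mathcal K_j$. Start from a ball of radius $2R$ around one of the net points, and iterate until the radius is at most $\delta/2$. Each final ball contains at most one net point. ∎

We next define the population version of $\hat D_I$. Fix orthonormal $\theta,v$ and a three-dimensional subspace containing them. Let $f$ be the density of the projection $\xi$ of $x$ on this subspace, with first coordinates $Z=\langle\theta,x\rangle$ and $W=\langle v,x\rangle$. Let $f_2$ and $f_1$ be the densities of $(Z,W)$ and $Z$. Put

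$$F_b(z)=\int_{-\infty}^bf_2(z,w)\,dw,\qquad \chi(\lambda)=\frac{\mathbb P(\mathrm{Poisson}(\lambda)\ge2)}{\lambda^2}=\int_0^1\zeta e^{-\lambda\zeta}\,d\zeta,$$

$$T_{J,b}(z,w)=\mathbf 1_J(z)\,\chi(f_1(z))\,\big(f_1(z)\mathbf 1\{w\le b\}-F_b(z)\big).$$

For a unit vector $u$, define

$$D_I(\theta,v;u)=\sup_{J\subseteq I,\,b,\,q}\big|\mathbb E\,G_q(\langle u,x\rangle)\,T_{J,b}(Z,W)\big|.$$

Since $\int T_{J,b}(z,w)f_2(z,w)\,dw=0$ for each $z$, we have $D_I(\theta,v;\theta)=0$.

We use three elementary properties of $\chi$:

- $|\chi'|\le\chi\le1/2$;
- $\lambda\chi(\lambda)\le1/2$;
- $\chi\ge1/(6L^2)$ on $[0,L]$.

By the first two, the map $(\lambda,\mu)\mapsto\chi(\lambda)\mu$ and both its partial derivatives are bounded by $1/2$ on $\{|\mu|\le\lambda\}$.

In the deterministic estimates below we may assume that $f$ is smooth and vanishes at infinity. To see this, convolve $f$ with a smooth probability density supported in a ball of radius $r_0$, and let $r_0\to0$. This multiplies $L$ by at most $1+r_0$ and shrinks the discs in the definition of thickness by $r_0$. The smoothed densities converge in $L^1$ and the $f_1$ stay bounded, so the expectations involved converge uniformly in $J,b,q$.

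Integrating $\partial_if$ along rays that leave a plane $\{\xi_i=z\}$ away from the origin gives

$$\int_{\{\xi_i=z\}}(1+\|\xi\|)f\le L,\qquad\text{and in particular } f_1\le L. \tag{6}$$

Let $\nu(z)=\int\|\nabla f_2(z,w)\|\,dw$, so that $\int\nu\le L$. The derivatives of $f_1$, $F_b$ and $f_1-F_b$ are all bounded by $\nu$. Therefore

$$|T_{J,b}|\le1,\qquad|\partial_zT_{J,b}|\le\nu(z)\ \text{ in the interior of }J. \tag{7}$$

**Lemma 2 (Concentration in a window).** *Fix unit vectors $\theta'\neq\pm\theta$, the associated $v$, a window $I$, and a level $\delta$ with $\Lambda:=n\delta^2/|I|\ge1$. With probability at least $1-e^{-\Lambda}/20$, whatever the adversary does,*

$$|\hat D_I(\theta,\theta')-D_I(\theta,v;\theta^*)|\le C_1L^2\delta.$$

*Proof.* Overwriting one observation affects at most two bins, and so changes $\hat U$ by at most $4/n$. Corruption thus contributes at most $4\varepsilon\le4\delta$, and we may consider clean data.

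Extend the sample to an infinite i.i.d. sequence, and let $M\sim\mathrm{Poisson}(n)$ be independent of it. Let $U^\circ$ be the statistic computed from the first $M$ observations, with the same bins and the same factor $1/n$. The ordered contents of different bins are now independent.

*Mean.* Write bars for averages over bins. The count in a bin is Poisson with mean $\bar f_1$. Given that the count is at least two, the matched observations are i.i.d. from the law conditioned on that bin. Hence

$$\mathbb EU^\circ(J,b,q)=\mathbb E\big[G_q(\langle\theta^*,x\rangle)\,\bar T_{J,b}(Z,W)\big],$$

where $\bar T_{J,b}$ is $T_{J,b}$ with $f_1,F_b$ replaced by $\bar f_1,\bar F_b$. On a bin $\mathcal B$ we have $|\bar T_{J,b}-T_{J,b}|\le\int_{\mathcal B}\nu$ and $\mathbb P(Z\in\mathcal B)\le L/n$. Replacing $\bar T$ by $T$ therefore costs at most $L^2/n\le L^2\delta$.

*Fluctuation.* For $J\subseteq I$, the quantity $nU^\circ$ is a sum of $n|I|$ independent terms. Each term is zero or a difference of two indicators of a box in $\mathbb R^3$. Boxes form a VC class. Symmetrization and Dudley's entropy bound, which need only independence, give $\mathbb E\sup|nU^\circ-n\mathbb EU^\circ|\le C\sqrt{n|I|}$ (Vershynin, 2018, Chapter 8). By the bounded differences inequality,

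$$\sup|U^\circ-\mathbb EU^\circ|\le C\sqrt{|I|(\Lambda+5)/n}\le C'\delta$$

outside an event of probability $e^{-\Lambda-5}$.

*Return to $n$ observations.* We have $\mathbb P(M\ge n)\ge1/2$. The number of indices $n<i\le M$ with $Z_i\in I$ has mean at most $\sqrt nL|I|$. So there is an event of probability at least $1/4$, independent of the first $n$ observations, on which $M\ge n$ and this number is at most $4\sqrt nL|I|$. On that event,

$$\sup|U^\circ-\hat U|\le4L|I|/\sqrt n\le8L\delta.$$

By independence, $\sup|\hat U-\mathbb EU^\circ|$ exceeds $(C'+8L)\delta$ with probability at most $4e^{-\Lambda-5}\le e^{-\Lambda}/20$. ∎

**Lemma 3 (Stability).** *If $u,u'$ are unit vectors and $\theta,v,u,u'$ lie in a three-dimensional subspace, then*

$$|D_I(\theta,v;u)-D_I(\theta,v;u')|\le8L^2\|u-u'\|.$$

*Proof.* Work in that subspace and let $\Psi=T_{J,b}f$. We bound $\int\|\xi\|\,\|\nabla\Psi\|$ using (6) and (7). The term $T\nabla f$ contributes at most $L$. The jumps across the three planes given by the endpoints of $J$ and by $w=b$ contribute at most $3L$. The term $f\,\partial_zT$ contributes at most $L\int\nu\le L^2$. The total is at most $5L^2$.

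Let $Q$ be the rotation taking $u'$ to $u$ through the angle $\alpha\le\frac\pi2\|u-u'\|$. A change of variables gives

$$\left|\int\big(G_q(\langle u,\xi\rangle)-G_q(\langle u',\xi\rangle)\big)\Psi\,d\xi\right|\le\|\Psi\circ Q-\Psi\|_{L^1}\le\alpha\int\|\xi\|\,\|\nabla\Psi\|.$$

The last inequality follows by integrating along the path of rotations, and it extends to functions of bounded variation by mollification. ∎

**Lemma 4 (Localized identification).** *Let Assumptions 1 and 2 hold. Write $\theta^*=\cos\alpha\,\theta+\sin\alpha\,v^*$, with $\theta,v^*$ orthonormal and $0<\alpha<\pi$. Let $v\perp\theta$ be a unit vector with $\|v-v^*\|\le c_1\tau^7\gamma/L^3$. Put $u=\cos\alpha\,\theta+\sin\alpha\,v$ and $a=\max(\sigma,\sin\alpha)$. Then there is a window $I$ with $2a\le|I|\le4a$ and $h(I)\le C\log(L/(\tau\sigma))$ such that*

$$D_I(\theta,v;u)\ge c_2\,\tau^9L^{-4}\gamma\sin\alpha.$$

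*Proof.* We build a mixture $\Gamma$ of the functions $T_{J,b}$ such that $\Gamma f_2$ is the $w$-derivative of a function close to a smooth bump. All derivatives then fall on that function and none on $G_q$.

*Step 1: the window.* Put $a'=(a^2\cos^2\alpha+\sin^2\alpha)^{1/2}$, so that $a\le a'\le\min(1,\sqrt2a)$. Take $z^*,q,\Delta,\Omega$ from Assumption 2 at scale $a'$, and let $e=(\cos\alpha,\sin\alpha)$.

Let $W^*=\langle v^*,x\rangle$. By thickness, the density of $(Z,W^*)$ is at least $\tau$ on a square $(z_0,w_0)+[-\tau,\tau]^2$ with $\langle e,(z_0,w_0)\rangle=z^*$. Then (6) gives $|z_0|\le L/\tau^2$.

Let $J_0=[z_0-a\tau,z_0+a\tau]$, which has length less than $a$. Choose the least $l\ge0$ with $2^l/n\ge a$. Some window $I$ with this $l$ contains $J_0$, and it satisfies the stated bounds on $|I|$ and $h(I)$.

*Step 2: rows.* Divide $(w_0-\tau,w_0+\tau]$ into rows $R_k=(b_{k-1},b_k]$ of common length

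$$\ell=\frac{2\tau}{\lceil C_2\Omega L/(\tau^2\Delta)\rceil}\in\left[\frac{\tau^3\Delta}{C_2\Omega L},\ \frac{2\tau^3\Delta}{C_2\Omega L}\right],$$

where $C_2\ge1$ is chosen in Step 4. Put

$$P_k(z)=\int_{R_k}f_2\,dw,\qquad \nu_k(z)=\int_{R_k}\|\nabla f_2\|\,dw.$$

For $c_1=1/(16C_2^2)$, the hypothesis gives $\|v-v^*\|\le\tau\ell^2/(16L)$.

Work in a three-dimensional subspace containing $\theta,v,v^*$, and consider the slice of $f$ at $z\in J_0$. The set where $W^*$ lies in the middle half of $R_k$ has mass at least $\tau\ell/2$. By (6) and Markov's inequality, the set where $|W-W^*|\ge\ell/4$ has mass at most $4L\|v-v^*\|/\ell\le\tau\ell/4$. Hence

$$P_k\ge\tau\ell/4\quad\text{and}\quad f_1\ge\tau^2/2\qquad\text{on }J_0. \tag{8}$$

*Step 3: the mixture.* Define

$$\phi(z,w)=\Big(1-\frac{(z-z_0)^2}{a^2\tau^2}-\frac{(w-w_0)^2}{\tau^2}\Big)_+^3,\qquad d_k(z)=\phi(z,b_k)-\phi(z,b_{k-1}).$$

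Then $\sum_kd_k=0$, $|d_k|\le C\ell/\tau$ and $|d_k'|\le C\ell/(a\tau^2)$. For $z\in J_0$, let

$$\Gamma(z,w)=\sum_k\mathbf 1_{R_k}(w)\frac{d_k(z)}{P_k(z)},\qquad A_k=\frac{d_k}{\chi(f_1)f_1P_k},$$

and set both to zero elsewhere. Each $A_k$ vanishes at the endpoints of $J_0$. Writing $J(z')=[z_0-a\tau,z']$ and using $\sum_k d_k=0$, we obtain

$$\Gamma=\sum_kA_k\,\chi(f_1)\,(f_1\mathbf 1_{R_k}-P_k)=-\sum_k\int_{J_0}A_k'(z')\big(T_{J(z'),b_k}-T_{J(z'),b_{k-1}}\big)\,dz'.$$

By (8), the logarithmic derivative of $\chi(f_1)f_1$ is at most $3\nu/\tau^2$ in absolute value, and that of $P_k$ is at most $4\nu_k/(\tau\ell)$. Thus

$$|A_k'|\le\frac{CL^2}{\tau^3\ell}\Big(\frac\ell{a\tau^2}+\frac{\ell\nu}{\tau^3}+\frac{\nu_k}{\tau^2}\Big).$$

Integrating over $J_0$ and summing over the $2\tau/\ell$ rows gives

$$\big|\mathbb E\,G_q(\langle u,x\rangle)\Gamma(Z,W)\big|\le\frac{CL^3}{\tau^5\ell}\,D_I(\theta,v;u). \tag{9}$$

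*Step 4: the signal.* Let $\psi(z,w)=\int_{-\infty}^w\Gamma(z,w')f_2(z,w')\,dw'$. This function is Lipschitz and is supported in the rectangle $\mathcal R=J_0\times[w_0-\tau,w_0+\tau]$. On row $k$,

$$\psi=\phi(z,b_{k-1})+d_k(z)\,r_k(z,w),\qquad r_k=\frac1{P_k}\int_{b_{k-1}}^wf_2\,dw'\in[0,1].$$

On that row we have $|\partial_zr_k|\le2\nu_k/P_k$ and $|\ell f_2-P_k|\le\ell\nu_k$. Also $|\partial_w\partial_z\phi|+|\partial_w^2\phi|\le C/(a\tau^2)$. Together with (8), these bounds give

$$\|\nabla(\psi-\phi)\|\le\frac{C\ell}{a\tau^2}+\frac{C\nu_k}{\tau^2}\ \text{ on row }k,\qquad\text{so}\qquad\int\|\nabla(\psi-\phi)\|\le\frac{C\ell L}{\tau^2}. \tag{10}$$

Write $G(z,w)=G_q(\langle e,(z,w)\rangle)$. This function is constant in the direction $e^\perp=(-\sin\alpha,\cos\alpha)$, so $\int G\,\partial_{e^\perp}\psi=0$. Consequently

$$\mathbb E\,G_q(\langle u,x\rangle)\Gamma(Z,W)=\int G\,\partial_w\psi=\sin\alpha\int G\,\partial_e\psi. \tag{11}$$

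The image of the measure $\phi\,dz\,dw$ under $\langle e,\cdot\rangle$ has density $\frac{32}{35}\frac{a\tau}{a'}(1-\zeta^2)_+^{7/2}$ at the point $z^*+a'\tau\zeta$. Differentiating this density gives

$$\Big|\int G\,\partial_e\phi\Big|=\frac{32}5\,\frac{a\tau}{a'}\,\Delta\ge4\tau\Delta.$$

On $\mathcal R$, the argument of $G_q$ is within $\sqrt2a'\tau$ of $z^*$. Since $\int\partial_e(\psi-\phi)=0$, we may subtract a constant from $G$, and (10) gives

$$\Big|\int G\,\partial_e(\psi-\phi)\Big|\le C\Omega\ell L/\tau^2.$$

This is at most $\tau\Delta$ when $C_2$ is large enough. So (11) is at least $3\tau\Delta\sin\alpha$ in absolute value. Combining this with (9) and the lower bound on $\ell$ proves the lemma. ∎

**Proof of Theorem 1.** Set $C_0=C_1+8$.

*The good event.* Let $\mathcal E$ be the event that, for every trial $(\delta,j,\theta',I)$ of $\theta^*$, the conclusion of Lemma 2 holds for both ordered pairs $([\theta^*]_\delta,\theta')$ and $(\theta',[\theta^*]_\delta)$. The trials are deterministic. By (3) and a union bound,

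$$\mathbb P(\mathcal E^c)\le\frac{2e^{-t}}{20}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)\Big(\sum_{j\ge1}e^{-j}\Big)\Big(\sum_{k\ge1}k^{-2}\Big)\Big(\sum_Ie^{-h(I)}\Big)\le\frac{e^{-t}}2,$$

since the four sums are at most $2.2$, $0.6$, $1.7$ and $2.1$. We now work on $\mathcal E$.

*The true parameter is accepted.* Consider a trial of $\theta^*$, and write $\theta_0=[\theta^*]_\delta$. Lemma 3 gives

$$D_I(\theta_0,v;\theta^*)\le D_I(\theta_0,v;\theta_0)+8L^2\delta=8L^2\delta.$$

Hence (4) holds.

*Distant points are rejected.* Let $\theta\in\mathcal K$ satisfy $\kappa(\theta)\le\kappa$ and $\langle\theta,\theta^*\rangle\ge0$. Suppose that $r=\|\theta-\theta^*\|$ exceeds the right side of (5). We take the constant in $\eta$ small enough that $\eta\le1/100$.

Choose $\delta\in(\eta r/2,\eta r]$ with $\log_2(\delta\sqrt n)\in\mathbb Z$. By the assumption on $r$, this $\delta$ is a level. Put $\theta_1=[\theta]_\delta$ and $\theta_0=[\theta^*]_\delta$. Let $\alpha$ be the angle between $\theta_1$ and $\theta^*$. Since $r\le\sqrt2$, we have $r/2\le\sin\alpha\le2r$, and in particular $\theta_0\ne\pm\theta_1$.

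Let $v$ and $v^*$ be the normalized projections of $\theta_0$ and $\theta^*$ on $\theta_1^\perp$, and let $u=\cos\alpha\,\theta_1+\sin\alpha\,v$. Then

$$\|v-v^*\|\le2\delta/\sin\alpha\le4\eta,\qquad\|u-\theta^*\|\le2\delta.$$

If the constant in $\eta$ is small enough, Lemma 4 applies. Together with Lemma 3, it yields a window $I$ with

$$D_I(\theta_1,v;\theta^*)\ge\tfrac12c_2\tau^9L^{-4}\gamma r-16L^2\delta>(C_0+C_1)L^2\delta. \tag{12}$$

We claim that $(\delta,\kappa(\theta^*),\theta_0,I)$ is a trial of $\theta$, and that $(\delta,\kappa(\theta),\theta_1,I)$ is a trial of $\theta^*$. Since $\|\theta_1-\theta_0\|\le4\delta/\eta$, Lemma 1 bounds the logarithm of either rank by $C\kappa\log(1/\eta)$. Also $L/\tau\le1/\eta$, so $h(I)\le CH$. In both cases,

$$t+j+2\log\operatorname{rank}+h(I)\le C_3H.$$

On the other hand, if the constant in (5) is large enough,

$$\Lambda=\frac{n\delta^2}{|I|}\ge\frac{n\eta^2r^2}{16\max(\sigma,2r)}\ge(2C_3+4)H.$$

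From $n\delta^2=\Lambda|I|\in[\sigma,4\Lambda]$ we get $|\log_2(\delta\sqrt n)|\le\max(H,\Lambda/2)=\Lambda/2$. Thus (3) holds for both tuples, which proves the claim.

The second tuple is a trial of $\theta^*$, so the event $\mathcal E$ and (12) give $\hat D_I(\theta_1,\theta_0)>C_0L^2\delta$. The first tuple is a trial of $\theta$, so $\theta$ is rejected.

*The sign.* The data also follow (1) with parameter $-\theta^*$ and functions $G_q(-\,\cdot)$, and Assumption 2 is unchanged. If $\mathcal K=-\mathcal K$, then $\kappa(-\theta^*)=\kappa(\theta^*)$. The same argument therefore handles $\langle\theta,\theta^*\rangle\le0$, outside another event of probability $e^{-t}/2$. Neither event depends on $\tau,\gamma,\sigma$ or $\kappa$.

Finally, since $\theta^*$ is accepted, $\kappa(\hat\theta)\le\kappa(\theta^*)\le\omega_*^2+2$. ∎

## 5. Conclusion

The Gaussian width rate for structured SIMs does not require a Gaussian design, a known design, or a response correlated with the index. One estimator attains this rate under a bounded-variation condition on three-dimensional marginals. It also tolerates adversarial corruption, and it speeds up to the square of the rate, up to an additive $(\log n)/n$, when the transfer has a jump.

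The estimator searches exhaustively over nets, so it does not replace the closed-form estimators of Chen and Banerjee in practice. The statistical-query and low-degree lower bounds of Damian et al. (2024) indicate that efficient algorithms cannot match (5) for all transfers, even under Gaussian design. We leave open the best dependence on $L$ and $\tau$, and whether the logarithms in $H$ can be removed.

## Appendix: Remaining Proofs

**Proof of Claim 1.** The construction follows an idea of Robins and Ritov (1997). Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. Split $\mathbb R$ into $M$ intervals of equal Gaussian measure, and let $\varsigma$ take an independent random sign on each. Give $x$ the density $\varphi(x)(1+\frac12\varsigma(x_1)\operatorname{sign}x_2)$. Let $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=\frac14\operatorname{sign}x_1+\frac12\varsigma(x_1)$. This is a SIM whose parameter is the first coordinate vector.

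Averaging the density of one observation over $\varsigma$ gives

$$\tfrac12\varphi(x)\big(1+\tfrac y4(\operatorname{sign}x_1+\operatorname{sign}x_2)\big).$$

Call this law $Q$. The averaged density of $n$ observations equals that of $Q^n$ whenever their first coordinates fall in distinct intervals. The two laws are thus within $n^2/M$ in total variation.

The point $0$ is thick for an absolute $\tau$. At $z^*=q=0$ and $a=1$, the contrast $\Delta$ tends to $1/28$ in probability as $M\to\infty$. So Assumption 2 holds with an absolute $\gamma$ for all but a vanishing fraction of the sign patterns.

Exchanging $x_1$ and $x_2$ gives the same $Q$. Under $Q^n$, for one of the two coordinate vectors, the estimator is at distance at least $1/\sqrt2$ from it with probability at least $1/2$. Taking $M$ large proves the claim. ∎

**Proof of Theorem 2.** At $z^*=q=0$ and for $a\ge\sigma$, we have $\Delta\ge c\lambda\tau$ and $\Omega\le\lambda/2$. With Proposition 1, this verifies the assumptions.

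Take unit vectors at distance $r\le1$. Their indices can be written as $X+Y$ and $X-Y$, with independent $X\sim\mathcal N(0,1-r^2/4)$ and $Y\sim\mathcal N(0,r^2/4)$. Consider the function

$$z\mapsto\big|\operatorname{clip}((z+Y)/\sigma)-\operatorname{clip}((z-Y)/\sigma)\big|.$$

Its integral is $4|Y|$, and its supremum is at most $\min(2,2|Y|/\sigma)$. The density of $X$ is bounded, and the label probabilities lie in $[1/4,3/4]$. So the laws of one observation satisfy

$$\mathrm{TV}\le C\lambda r,\qquad\mathrm{KL}\le C\lambda^2\min(r,r^2/\sigma).$$

By the Gilbert–Varshamov construction, there is a $1/2$-separated set of $(s-1)$-sparse unit vectors $v$ with first coordinate zero, whose size $M\ge4$ satisfies $\log M\ge cH_0$. Consider the parameters $(\sqrt{1-r^2},0,\dots,0)+rv$, with

$$r=c\min\Big\{1,\ \max\big(\lambda^{-1}\sqrt{\sigma H_0/n},\ H_0/(\lambda^2n)\big)\Big\}.$$

The pairwise divergences for $n$ observations are at most $\frac14\log M$. By Fano's inequality, the error is at least $r/4$ with probability at least $1/4$, for one of these parameters.

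For the corruption term we use a standard two-point argument (see Chen et al., 2018). Take two parameters at distance $r=c\min(1,\varepsilon/\lambda)$, so that $\mathrm{TV}\le\varepsilon/4$. Under the first, the adversary uses a maximal coupling to turn the sample into one from the second, unless this needs more than $\varepsilon n$ changes. By Markov's inequality, that exception has probability at most $1/4$. So under one of the two parameters, the error is at least $r/2$ with probability at least $3/8$. The larger of the two lower bounds proves the theorem. ∎

**Proof of Proposition 1.**

(1) Marginals of $x$ are isotropic and log-concave. In dimension at most three, such densities satisfy $f\le Ce^{-c\|\xi\|}$ everywhere and $f\ge c$ on $B(0,c)$ (Lovász & Vempala, 2007; Kim & Samworth, 2016). The lower bound shows that $0$ is thick. Since $f$ is unimodal on every line, its variation on a segment is at most twice its supremum there. Summing over unit segments parallel to the axes gives $L\le C$.

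For the last assertion, assume by symmetry that $z^*\ge0$. Consider a planar marginal with first coordinate $Z^*$. The density of $Z^*$ is bounded, so Chebyshev's inequality shows that the set $\{z\ge z^*+c\varrho,\ \|\xi\|\le3/\sqrt\varrho\}$ has probability at least $\varrho/2$. It therefore contains a point $\xi'$, with first coordinate $z'$, at which the density is at least $c\varrho^2$. By log-concavity, the density is at least $c\varrho^2$ on the convex hull of $\xi'$ and $B(0,c)$. This hull contains the disc with center $(z^*/z')\xi'$ and radius $c(1-z^*/z')\ge c'\varrho^{3/2}$.

(2) The score of a marginal is the conditional expectation of the projected score. Cauchy–Schwarz then gives $L\le(1+\sqrt3B)\sqrt3B\le5B^2$. For a planar marginal, Jensen's inequality gives $\|\nabla f_2^{1/4}\|_{L^4}\le B$. By Morrey's inequality,

$$|f_2^{1/4}(\xi)-f_2^{1/4}(\xi')|\le CB\|\xi-\xi'\|^{1/2}.$$

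By (6), for almost every $z^*$ in the interval, the slice at $z^*$ has mass at least $\mu/2$ on $\{|w|\le2L/\mu\}$. So $f_2\ge\mu^2/(8L)$ somewhere on that segment. By continuity, this holds for every $z^*$ in the interval. The Hölder bound then gives $f_2\ge c\mu^2/B^2$ on a disc of radius $c\mu/B^3$ around that point.

(3) The three-dimensional marginals of $g$ are Gaussian or proportional to $(1+\|\xi\|^2)^{-2}$, so they satisfy Assumption 1 with an absolute constant. A shift by $\xi_0$ multiplies that constant by at most $1+\|\xi_0\|$. Averaging over the projection $\xi_0$ of $x_0$ gives $L\le C(1+3B)$. Any planar projection of $x_0$ has norm at most $4B$ with probability at least $1/2$. The planar density of $g$ is positive and radially decreasing, so thickness follows. ∎

**Proof of Proposition 2.** Let $f^*$ be the density of $Z^*$. Choose $z_1$ and $q$ such that $|\int G_qV|\ge\rho/2$, where

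$$V(z)=\big(\mathbf 1\{z\le z_1\}-\mathbb P(Z^*\le z_1)\big)f^*(z).$$

We have $\int V=0$ and $|V|\le f^*$, and the total variation of $V$ is at most $2L$.

Let $\bar G$ be the convolution of $G_q$ with the probability density proportional to $(1-z^2/\tau^2)_+^{7/2}$. Moving the convolution onto $V$ gives $|\int(G_q-\bar G)V|\le2L\tau\le\rho/8$. Also $|\int\bar GV|\le\operatorname{osc}_A\bar G+\rho/8$. Hence $\operatorname{osc}_A\bar G\ge\rho/4$, and some $z^*\in A$ has $|\bar G'(z^*)|\ge\rho/(4|A|)$.

Finally, $|\bar G'(z^*)|=C\Delta/\tau$, where $\Delta$ is the contrast at $z^*$ with $a=1$. Since $\Omega\le1$, the result follows. ∎
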